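# Angle-Based Formation Tracking of Underactuated Planar Agents Without Controller Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how much controller memory angle-based formation tracking needs when relative velocities are not measured. The formation is triangularly angle rigid and is defined on the hand points of underactuated planar agents. Each commanded hand acceleration has norm at most $M$, and each disturbance has norm at most $\delta$. A recent solution uses four controller states per follower. We show that none is needed. For every $M>\delta$, a time-invariant static feedback of each follower's angle residual and own velocity achieves exact tracking globally and in finite time. The leaders may have an unknown constant velocity or a sufficiently small acceleration. No controller can succeed if $M\le\delta$. The gains depend on the formation, and their existence is proved without computing them. We also give lower bounds for static feedback of hand-point variables. They show that the law, with a dead zone, has the optimal order of sensitivity to velocity noise and of steepness in the velocity. For a single follower, static laws that treat the two axes separately need $M>3\delta$.

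## I. Introduction

In formation tracking, followers use local measurements to hold a shape around moving leaders. Angle constraints are attractive because they leave position, orientation and scale to the leaders. Triangular angle rigidity [2] turns these constraints into linear equations, which has led to globally convergent laws for single integrators [3] and double integrators [4].

Le-Phan, Fan, Nguyen and Xie [1] extended this approach to disturbed underactuated agents by controlling a hand point ahead of each hull. Their first law uses relative velocities and two controller states per follower. Their second uses only relative displacements and the follower's own velocity, but has four states. It gives asymptotic tracking under uniformly continuous disturbances, with no a priori input bound.

Replacing a missing measurement by memory is the standard remedy. Filters serve this purpose in [5], and differentiators recover relative velocities in finite time [6], [7]. Memory appears to be needed twice here: to differentiate the displacements, and to retain the unknown velocity of the leaders. The memoryless output feedback of Artstein and Weiss [8] avoids an observer, but it uses sampling and time-varying gains, and treats undisturbed plants.

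We know of no earlier bounded, time-invariant, memoryless law that solves this tracking problem exactly. Theorem 1 constructs one for every triangularly angle rigid formation, under the necessary condition $M>\delta$ and for sufficiently small target accelerations. Its averaged motion is of super-twisting type [9], [10], and the final scaling argument follows Levant [11]. Placing a measurement in the phase of an oscillation is familiar from extremum seeking [12], and carrying information in the plant state goes back to Witsenhausen [13]. The new ingredient is a winding vector field in the velocity plane. It makes the follower's own velocity act as an integrator state, even when the disturbance is nearly as strong as the input. Theorems 2–4 give conditions under which steepness, oscillation and coupling of the axes are unavoidable.

Section II states the problem. Section III contains the construction and the lower bounds, Section IV gives an example, and Section V concludes.

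## II. Preliminaries and Problem Statement

**Notation:** The Euclidean norm is $|\cdot|$, the induced matrix norm is $\|\cdot\|$, and $\mathcal R(\psi)$ is the rotation by $\psi$. The Filippov regularization of a map $\kappa$ is $\mathcal K[\kappa]$. For $x\in\mathbb R^2$, let $\phi(x)=x/\sqrt{|x|}$, with $\phi(0)=0$.

### A. Model of the Agents

As in [1], a follower has position $p_i$, heading $\psi_i$, surge $u_i$, sway $s_i$ and yaw rate $\omega_i=\dot\psi_i$. They satisfy $\dot p_i=\mathcal R(\psi_i)[u_i,s_i]^\top$ and

$$\dot u_i=g_{ui}+\delta_{ui}+b_{ui}F_i,\quad \dot s_i=g_{si}+\delta_{si}+b_{si}T_i,\quad \dot\omega_i=g_{\omega i}+\delta_{\omega i}+b_{\omega i}T_i .$$

The $g$'s are known functions of $(u_i,s_i,\omega_i)$. The hand point is $h_i=p_i+l_i[\cos\psi_i,\sin\psi_i]^\top$. Its velocity $v_i=\dot h_i$ obeys

$$\dot v_i=\nu_i+\zeta_i,\qquad \nu_i=\mathcal R(\psi_i)\begin{bmatrix}g_{ui}-\omega_is_i-l_i\omega_i^2+b_{ui}F_i\\ g_{si}+l_ig_{\omega i}+\omega_iu_i+(b_{si}+l_ib_{\omega i})T_i\end{bmatrix},\tag{1}$$

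where $\zeta_i=\mathcal R(\psi_i)[\delta_{ui},\delta_{si}+l_i\delta_{\omega i}]^\top$. The terms $-\omega_is_i$ and $\omega_iu_i$ come from the rotating frame and are not displayed in [1].

We assume $b_{ui}(b_{si}+l_ib_{\omega i})\ne0$, so a static choice of $(F_i,T_i)$ realizes any virtual control $\nu_i$. The disturbances are measurable, with $|\zeta_i|\le\delta$. All theorems concern the hand dynamics (1). The hull of a surface vessel is treated in Remark 2.

### B. Angle Residuals and Problem Formulation

**Assumption 1:** There are at least two leaders and $n_f$ followers. Links between followers are undirected, and the target is triangularly angle rigid. The leaders always occupy their places in a translated, rotated and scaled copy $h^*(t)$ of the target, and $\dot h^*$ is locally absolutely continuous.

Let $R_{\mathcal A}$ be the triangular angle rigidity matrix. Let $L$ and $L_{fl}$ be the follower–follower and follower–leader blocks of $R_{\mathcal A}^\top R_{\mathcal A}$.

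**Lemma 1** ([3]; [1, Lemma 1]): Under Assumption 1, $L$ is positive definite and $h^{F*}=-L^{-1}L_{fl}h^L$.

This is the only consequence of rigidity that we use. Define

$$e=h^F-h^{F*},\qquad x=Le,\qquad y=\dot x,\qquad \rho=\max\{\sqrt{|x|},\,|y|\}.$$

The block $x_i\in\mathbb R^2$ is the angle residual $\mathcal F_i(\alpha^*,h)$ of [1]. Follower $i$ computes it from relative displacements. It does not measure $y_i$.

**Definition 1:** A *memoryless law* is a family of Borel maps $\nu_i=\kappa_i(x,v_i)$ with $|\kappa_i|\le M$. Its *solutions* are those of

$$\dot v\in\mathcal K[\kappa](x+n^x,\,v+n^v)+\zeta ,$$

for all admissible disturbances and all measurable noises with $|n_i^x|\le N_x$ and $|n_i^v|\le N_v$.

Solutions exist for all $t\ge0$, because $\mathcal K[\kappa]$ is bounded and upper semicontinuous with compact convex values [14]. Allowing $\kappa_i$ to depend on all of $x$ strengthens the lower bounds. Our law uses only $x_i$. Heading and yaw rate are not arguments of $\kappa_i$.

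**Problem 1:** Find a memoryless law such that $e(t)\to0$ along all noise-free solutions, for every constant target velocity $\dot h_i^*\equiv v_0$.

If $M\le\delta$, the disturbance can cancel the input, so no controller of any kind achieves tracking.

## III. Main Results

### A. A Memoryless Tracking Control Law

Let $M>\delta$. In this subsection the unit of time is chosen so that $M=1$, and we put $\mu=(1-\delta)/3$.

For $r\in[R,2R]$ with $R\in2^{\mathbb Z}$, define

$$f_r(q)=(2R-r)\cos\frac qR+2(r-R)\cos\frac q{2R}.$$

This function is 3-Lipschitz in $r>0$. It satisfies $|f_r|\le r$, $|f_r'|\le1$ and $f_{2r}(2q)=2f_r(q)$. For $B\ge1$, let $\Psi_r=H_r\circ S_r$, where

$$S_r(w)=\big(w_1,\;w_2+Bf_r(w_1)\big),\qquad H_r(z)=\big(q,\;z_2+16f_r(q)\big),\quad q=z_1+16f_r(z_2).$$

Let $J_r$ be the Jacobian of $\Psi_r$. Since $\Psi_r$ is a composition of three shears,

$$\|J_r^{-1}\|\le17^2(1+B)\le578B,\qquad |\Psi_r(w)-w|\le(B+32)r.\tag{2}$$

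Hence the unit vector $Q(x,r,w)=J_r(w)^\top x/|J_r(w)^\top x|$ is defined for every nonzero $x\in\mathbb R^2$. With gains $k,\varepsilon>0$ and an optional dead zone $\tau\ge0$, the control law is

$$\nu_i=\kappa_*(x_i,v_i):=-Q\big(x_i,\;\varepsilon\sqrt{|x_i|},\;v_i+k\phi(x_i)\big)\quad\text{if }|x_i|>\tau,\tag{3}$$

and $\nu_i=0$ otherwise. The map $\kappa_*$ is continuous for $x_i\neq0$, and $\kappa_*(4x_i,2v_i)=\kappa_*(x_i,v_i)$.

The idea is as follows. The variable $w=v_i+k\phi(x_i)$ descends the function $x_i\cdot\Psi_r(w)$. This function has no critical points, so the disturbance cannot stop the descent. Its valleys are long and winding, so the net speed of $w$ is only of order $1/B$. Thus $w$ behaves like a slow integrator state, although it is never stored.

**Theorem 1:** Under Assumption 1 with $\delta<M=1$, there are $k,B,\varepsilon,a_0,C>0$, depending only on $L$ and $\delta$, with the following property. Suppose $|\ddot h_i^*|\le a_0$ for all followers, and put $N=\sqrt{\tau+N_x}+N_v$. Then every solution under (3) satisfies

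$$\rho(t)\le C(\rho(0)+N)\ \ \text{for }t\ge0,\qquad \rho(t)\le CN\ \ \text{for }t\ge C\rho(0).\tag{4}$$

In particular, (3) with $\tau=0$ solves Problem 1 in finite time.

The proof uses three lemmas. The first shows that every descending path is slow.

**Lemma 2:** There are absolute constants $b_0>0$ and $B_0\ge1$ with the following property. Let $B\ge B_0$, $r>0$ and $|\theta|=1$. Suppose that $|\dot w|\le2$ and that $\theta\cdot\Psi_r(w(t))$ is nonincreasing on $[0,t_1]$, where $t_1\le b_0Br$. Then $|S_r(w(t))-S_r(w(0))|\le14r$ on this interval.

*Proof:* By scaling, take $r\in[1,2]$. Then $f_r$ is $4\pi$-periodic, and

$$f_r'(q)=-(2-r)\sin q-(r-1)\sin(q/2).$$

So $f_r'\le-\frac12$ on $I=[\pi/3,5\pi/6]$, and $f_r'\ge\frac12$ on $-I$. We have

$$\partial_{z_2}H_r=\big(16f_r'(z_2),\;1+256f_r'(q)f_r'(z_2)\big).$$

As $z_2$ traverses $I$ or $-I$, the variable $q$ moves by at least $4\pi$, so the second component takes both signs. Thus $\partial_{z_2}H_r$ visits all four open quadrants. Consequently, $\theta\cdot\partial_{z_2}H_r$ takes both signs on every vertical segment of length $4\pi$. For either choice of sign, it follows that

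$$\max_{0\le s\le s'\le4\pi}\theta\cdot\big[H_r(z_1,z_2\pm s')-H_r(z_1,z_2\pm s)\big]\ge\beta>0.\tag{5}$$

By periodicity and compactness, $\beta$ can be taken independent of $r$, $\theta$ and $z$.

Put $b=\min\{1,\beta/600\}$. Each $f_r$ is a nonconstant trigonometric polynomial. By compactness, its oscillation on every interval of length $b$ is at least some absolute $b'\in(0,1]$. Set $B_0=16\pi/b'$ and $b_0=b'/10$.

Let $z(t)=S_r(w(t))$. Suppose that it reaches the boundary of the rectangle $|z_1-z_1(0)|\le b$, $|z_2-z_2(0)|\le4\pi$, and stop it at the first such time.

If it reaches the top or bottom, it has passed in order through the two heights given by (5) at $z(0)$. Since $H_r$ is 289-Lipschitz, $\theta\cdot H_r(z(t))$ has increased between them by at least $\beta-578b>0$. This contradicts monotonicity.

If it reaches a vertical side, $w_1=z_1$ has swept an interval of length $b$. Then $w_2=z_2-Bf_r(w_1)$ has oscillation at least $Bb'-8\pi\ge Bb'/2$. But the path $w$ has length at most $4b_0B<Bb'/2$.

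Hence $z$ stays in the rectangle, and $|z(t)-z(0)|\le1+4\pi\le14r$. ∎

The next lemma lets the direction and the scale vary.

**Lemma 3:** Fix $B\ge B_0$ and let $\varepsilon_j\to0$. On a compact interval, let planar curves $x^j$ converge in $C^1$ to a nowhere vanishing curve $x$, and put $r^j=\varepsilon_j\sqrt{|x^j|}$. Suppose that

$$|\dot w^j+Q(x^j,r^j,w^j)|\le1-\mu\quad\text{a.e.},\tag{6}$$

and that $w^j-c^j\to w$ uniformly for some constant vectors $c^j$. Then, almost everywhere,

$$|\dot w|\le\frac{15}{b_0B},\qquad x\cdot\dot w\le-\frac{\mu|x|}{578B}.$$

*Proof:* Consider a window that starts at any time $t_0$ and has length at most $b_0Br_0$, where $r_0=r^j(t_0)$. In this window $x^j-x^j(t_0)=O(\varepsilon_j)$ and $r^j/r_0=1+O(\varepsilon_j)$, uniformly in $t_0$.

We have $J_{2r}(2w)=J_r(w)$. For $r\in[\frac12,4]$, the matrix $J_r(w)$ is continuous in $(r,w)$ and $8\pi$-periodic in both coordinates of $w$. So, for large $j$, freezing the first two arguments of $Q$ at $t_0$ changes it by at most $\mu$ in the window, uniformly in $w$ and $t_0$.

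By (6), $x^j(t_0)\cdot\Psi_{r_0}(w^j(t))$ is then nonincreasing in the window. Lemma 2 shows that $z^j=S_{r^j}(w^j)$ moves there by at most $14r_0+3B|r^j-r_0|\le15r_0$. Dividing $[s,t]$ into consecutive windows gives

$$|z^j(t)-z^j(s)|\le\frac{15(t-s)}{b_0B}+O(\varepsilon_j).$$

Since $|z^j-w^j|\le Br^j\to0$, the first claim follows.

For the second, let $\eta^j=\Psi_{r^j}(w^j)$. The map $\Psi_r(w)$ is Lipschitz in $r$, uniformly in $w$, and $\dot r^j=O(\varepsilon_j)$. By (6) and (2),

$$x^j\cdot\dot\eta^j\le-\mu\,|J_{r^j}(w^j)^\top x^j|+O(\varepsilon_j)\le-\frac{\mu|x^j|}{578B}+O(\varepsilon_j).$$

Also $\eta^j-c^j\to w$ uniformly, by (2). Integration by parts gives $\int_s^t x^j\cdot\dot\eta^j\to\int_s^t x\cdot\dot w$ for all $s<t$, which proves the claim. ∎

Condition (6) can fail when $x_i$ passes quickly near zero, because $\phi(x_i)$ then changes quickly. We therefore constrain the limiting motion only on the open sets

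$$G_i=\{t:\ k|y_i|<\mu\sqrt{|x_i|}\}.$$

Put $C_1=1+15/b_0$ and $c_1=\mu/1200$. Call $e$ an *averaged motion* if every $\dot e_i$ is 3-Lipschitz and, almost everywhere on $G_i$,

$$\ddot e_i=-k\tfrac{d}{dt}\phi(x_i)+g_i,\qquad |g_i|\le\frac{C_1}{B},\qquad x_i\cdot g_i\le-\frac{c_1}{B}|x_i|.\tag{7}$$

**Lemma 4:** There are $k>0$, $B\ge B_0$ and $T>0$, depending only on $L$ and $\delta$, such that no averaged motion has both $\rho(0)\le1$ and $\rho\ge\frac12$ throughout $[0,T]$.

*Proof:* We have $|\dot y|\le\Lambda:=3\sqrt{n_f}\|L\|$. Put $a=(k/\mu)^2$, and fix $k\in(0,\mu)$ so small that

$$a\Lambda\le\tfrac12,\qquad 32a(1+4\Lambda)\le k,\qquad 32a\|L\|\le1.$$

The complement of $G_i$ is given by $|x_i|\le a|y_i|^2$. To compensate for the energy gained there, define

$$W_i=\begin{cases}x_i\cdot y_i/|y_i|,&|x_i|\le a|y_i|^2,\\ a|y_i|\,x_i\cdot y_i/|x_i|,&a|y_i|^2\le|x_i|\le|y_i|^2,\\ a|y_i|^3\,x_i\cdot y_i/|x_i|^2,&|y_i|^2\le|x_i|,\end{cases}$$

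with $W_i=0$ at the origin. The branches agree on their common boundaries, and $|W_i|\le a|y_i|^2$. On each branch $|\partial_{x_i}W_i|\le1$ and $|\partial_{y_i}W_i|\le4a|y_i|$, so $W_i$ is locally Lipschitz.

Write $D_i=|y_i|^2/\sqrt{|x_i|}$. Differentiation gives the following bounds.

| Branch | $\partial_{x_i}W_i\cdot y_i$ | $\lvert\partial_{y_i}W_i\rvert$ |
|---|---|---|
| first | $=\lvert y_i\rvert$ | $\le a\lvert y_i\rvert$ |
| second | $\ge0$ | $\le2a\lvert y_i\rvert\le2aD_i$ |
| third | $\ge-a\lvert y_i\rvert^5/\lvert x_i\rvert^2\ge-aD_i$ | $\le4a\lvert y_i\rvert^3/\lvert x_i\rvert\le4aD_i$ |

Almost everywhere, $\dot W_i$ equals the derivative of any active branch, and it vanishes when $y_i=0$. Hence

$$\dot W_i\ge\tfrac12|y_i|\ \text{ off }G_i,\qquad \dot W_i\ge-a(1+4\Lambda)D_i\ \text{ on }G_i.$$

Let $E=\frac12\dot e^\top L\dot e-8\sum_iW_i$. It lies between $\frac14\dot e^\top L\dot e$ and $\frac34\dot e^\top L\dot e$, so it is comparable to $|y|^2$. Its derivative is $\sum_i(y_i\cdot\ddot e_i-8\dot W_i)$.

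Off $G_i$, the $i$th term is at most $-|y_i|$. On $G_i$ we have $y_i\cdot\frac d{dt}\phi(x_i)\ge D_i/2$, so the term is at most $-kD_i/4+C_1|y_i|/B$. Both $|y_i|$ and $D_i$ are at least $|y_i|^2/\rho$. Therefore

$$\dot E\le-\frac{k|y|^2}{4\rho}+\frac{C_1\sqrt{n_f}}{B}|y|.\tag{8}$$

Next let $P=x\cdot\dot e+\frac k3\sum_i|x_i|^{3/2}$. Then

$$\dot P=y\cdot\dot e+\sum_i\Big[x_i\cdot\ddot e_i+\tfrac k2\phi(x_i)\cdot y_i\Big].$$

On $G_i$ the bracket equals $x_i\cdot g_i$. Off $G_i$ it is at most $4|y_i|^2\le5|y_i|^2-c_1|x_i|/B$. Thus

$$\dot P\le(\|L^{-1}\|+5)|y|^2-c_1|x|/B.\tag{9}$$

Consider the Lyapunov function $V=P+BE^{3/2}$. By (8) and (9), there are $C_2,c_2>0$, independent of $B$, such that

$$\dot V\le C_2|y|^2-c_2B\frac{|y|^3}{\rho}-\frac{c_1}{B}|x|.$$

Put $\vartheta=2C_2/(c_2B)$. Fix $B\ge B_0$ so large that $\vartheta<1$, $2C_2\vartheta^2\le c_1/B$ and $V\ge0$. The last requirement can be met by Young's inequality, since $P\ge\frac k3|x|^{3/2}-\|L^{-1}\||x||y|$.

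If $|y|\ge\vartheta\rho$, the first two terms give $\dot V\le-C_2\vartheta^2\rho^2$. Otherwise $|x|=\rho^2$, and the first and third terms give the same bound. So $V$ decreases at a fixed rate while $\rho\ge\frac12$. Since $V$ is nonnegative and bounded on $\{\rho\le1\}$, the required $T$ exists. ∎

*Proof of Theorem 1:* Take $k,B,T$ from Lemma 4, and set $a_0=c_1/B$. The proof has three parts.

*Part 1: choice of $\varepsilon$.* Consider trajectories on $[0,T]$ with $\rho(0)\le1$, $|\ddot h_i^*|\le a_0$, $|\dot v_i|\le2$ and

$$|\dot v_i-\kappa_*(x_i,v_i)|\le\delta+\mu\quad\text{whenever }|x_i|\ge\varepsilon.\tag{10}$$

We claim that, for small $\varepsilon$, each of them reaches $\rho\le\frac12$.

Otherwise take counterexamples with $\varepsilon_j\to0$. By the Arzelà–Ascoli theorem, along a subsequence $e^j\to e$ in $C^1$ and $v^j-v^j(0)\to v$ uniformly. In the limit, $\dot e_i$ is 3-Lipschitz and $v_i-\dot e_i$ is $a_0$-Lipschitz.

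Take a compact interval in the set $G_i$ of the limit. For large $j$, we have $|x_i^j|\ge\varepsilon_j$ there, and

$$k\big|\tfrac d{dt}\phi(x_i^j)\big|\le k|y_i^j|\big/\sqrt{|x_i^j|}\le\mu.$$

Since $\delta+2\mu=1-\mu$, the curves $w^j=v_i^j+k\phi(x_i^j)$ satisfy (6). Their limit has $|g_i-\dot w|\le a_0$, where $g_i=\ddot e_i+k\frac d{dt}\phi(x_i)$. Lemma 3 therefore yields (7). So $e$ is an averaged motion that contradicts Lemma 4. Fix $\varepsilon\in(0,1)$ for which the claim holds.

*Part 2: noise and dead zone.* Accelerations are bounded, so $\rho(0)\le1$ implies $\rho\le C_0$ on $[0,T]$ for some $C_0\ge1$. On $\{\varepsilon/2\le|x_i|\le C_0^2+1\}\times\mathbb R^2$, the map $\kappa_*$ is continuous and has a common period in both coordinates of $v_i$. It is therefore uniformly continuous there. Hence there is $\sigma>0$ such that every solution with $N\le\sigma$ and $\rho(0)\le1$ satisfies (10) on $[0,T]$.

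*Part 3: scaling.* For $R\in2^{\mathbb Z}$, divide positions by $R^2$, and velocities and time by $R$. This preserves $\kappa_*$ and all acceleration bounds, and divides $\rho$ and $N$ by $R$.

Suppose that $R\ge N/\sigma$ and $\rho(t_0)\le R$. By Parts 1 and 2, $\rho\le C_0R$ on $[t_0,t_0+TR]$, and $\rho\le R/2$ somewhere in that interval. Applying this at the start of each excursion above $R$ shows that $\rho\le C_0R$ for all $t\ge t_0$.

If $\rho(0)=N=0$, every $R$ is allowed, and $\rho\equiv0$. Otherwise start from the least $R_0\in2^{\mathbb Z}$ with $R_0\ge\max\{\rho(0),N/\sigma\}$. This gives the first bound in (4), and also the second if $\rho(0)\le N/\sigma$. In the remaining case, halve $R$ repeatedly while $R\ge N/\sigma$. The total time is at most $2TR_0\le4T\rho(0)$, which gives the second bound. ∎

**Remark 1 (Maneuvering Leaders):** In the original time unit, the law is $M\kappa_*(x_i,v_i/\sqrt M)$, and it tolerates target accelerations up to $a_0M$. Take the gains for $\delta/M=\frac12$. Then every translating, rotating and scaling target with $|\ddot h_i^*|\le A$ is tracked once $M\ge\max\{2\delta,A/a_0\}$.

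**Remark 2 (Internal Stability):** For the vessel of [1], with the index dropped, the sway equation is

$$m_{22}\dot s+m_{23}\dot\omega+m_{11}u\omega+d_{22}s+d_{23}\omega=w_s,$$

with $w_s$ bounded. As in [1], assume $\bar m=m_{22}l-m_{23}>0$ and $\bar d=d_{22}l-d_{23}>0$. Let $\mathbf n=[-\sin\psi,\cos\psi]^\top$ and $q=\mathbf n\cdot\dot h=s+l\omega$. Since $u\omega=\mathbf n\cdot\ddot h-\dot q$, the variable $\xi=\bar m\omega-(m_{22}-m_{11})q$ satisfies

$$\dot\xi=-\frac{\bar d}{\bar m}\big(\xi+(m_{22}-m_{11})q\big)+d_{22}q+m_{11}\mathbf n\cdot\ddot h-w_s .$$

If the target velocity is bounded, (4) makes this a stable linear equation with bounded forcing. Hence $u,s,\omega$ and the physical inputs are bounded. The speed restriction of [1, Remark 1] is not needed.

### B. Lower Bounds for Memoryless Laws

From now on $M$ is arbitrary, $\delta>0$, $N_x=0$, and the target has constant velocity $v_0$. Call $\Delta$ a *uniform ultimate bound* if, for each bounded set of initial values $(e,\dot e)$, there is a time after which all solutions from that set satisfy $\max_i|e_i|\le\Delta$.

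**Theorem 2:** Suppose each $\kappa_i$ is $\Gamma$-Lipschitz in $v_i$, where $\Gamma=\infty$ means no restriction. For every $v_0$, any uniform ultimate bound satisfies

$$\Delta\ge\frac{(N_v+\delta/\Gamma)^2}{4M}.$$

*Proof:* Put $\bar v=N_v+\delta/\Gamma$, and suppose that $2\sqrt{M\Delta}<\bar v$. Let $\Pi$ project each planar block onto the disc of radius $\bar v$. Consider

$$\ddot e\in\mathcal K[\kappa]\big(Le,\ \mathbf 1\otimes v_0+\dot e-\Pi\dot e\big).\tag{11}$$

Every solution of (11) is a closed-loop solution. Indeed, the noise $n^v=-(N_v/\bar v)\Pi\dot e$ brings each measured velocity within $\delta/\Gamma$ of the argument in (11). The remaining difference in each input is at most $\delta$, and the disturbance supplies it.

Solutions of (11) have $|\ddot e_i|\le M$. Once the ultimate bound holds, Taylor's formula gives $|\dot e_i|\le2\Delta/s+Ms/2$ for all $s>0$. Thus

$$\max_i|\dot e_i|\le2\sqrt{M\Delta}<\bar v\tag{12}$$

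after a time that is uniform over bounded initial sets.

Take a solution of (11) with $\max_i|\dot e_i(0)|>\bar v$. Let $t_0$ be the last time at which $\max_i|\dot e_i|=\bar v$. After $t_0$ the solution is bounded, and the second argument in (11) equals $\mathbf 1\otimes v_0$. So, for every $t_1>t_0$, the reversed curve $t\mapsto e(t_1-t)$ solves (11) on $[0,t_1-t_0]$, and it extends to all later times.

These reversed solutions start in one bounded set. Yet they have $\max_i|\dot e_i|=\bar v$ at the arbitrarily late times $t_1-t_0$. This contradicts (12). ∎

By scaling and periodicity, $\|\partial_{v_i}\kappa_*\|=O(|x_i|^{-1/2})$. So (3) has $\Gamma=O(\tau^{-1/2})$, and (4) gives $\Delta=O(\tau+N_v^2)$. For fixed $L$ and $M>\delta$, the best ultimate bound of a memoryless law is therefore

$$\Theta\big(N_v^2+\Gamma^{-2}\big).$$

A relay is infinitely steep, so Theorem 2 does not exclude ordinary sliding-mode laws. The next result shows that, if the overshoot is bounded, the law must also oscillate.

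Let $\mathrm{TV}(U)$ be the supremum of the total variations of a component of any $\kappa_i$, as the corresponding component of $v_i$ runs through $[-2U,2U]$ with all other arguments fixed.

**Theorem 3:** Let $m=2n_f$, $C\ge1$, $\ell=2C\|L^{-1}\|$ and $0<R<U/\ell$. Suppose that for each $v_0\in[-U,U]^2$ there is a time $T$ with the following property: all noise-free solutions with $\rho(0)\le R$ satisfy $\rho\le CR$ on $[0,T]$ and $\rho(T)\le R/2$. Then

$$\mathrm{TV}(U)\ge\frac{2\delta}{\ell(2C)^{3m}}\cdot\frac UR.$$

*Proof:* Let $\mathcal B_R=\{(e,\dot e):\rho\le R\}$, whose volume is proportional to $R^{3m}$. With $\alpha=\delta/(\ell R)$, the disturbance $\zeta=\alpha\dot e$ is admissible in $\mathcal B_{2CR}$. Let $\kappa^j$ be a mollification of $\kappa$ at radius $1/j$. Fix $v_0$ and consider the flow of

$$\ddot e=\kappa^j(Le,\mathbf 1\otimes v_0+\dot e)+\alpha\dot e .$$

For large $j$, this flow keeps $\mathcal B_R$ inside $\mathcal B_{2CR}$ up to time $T$, and maps it into $\mathcal B_{3R/4}$ at time $T$. Otherwise, stop the offending trajectories on leaving $\mathcal B_{2CR}$. A subsequence converges uniformly, and its limit is a Filippov solution [14, §7] that violates the hypothesis.

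By Liouville's formula, the volume $\Omega(t)$ of the image of $\mathcal B_R$ satisfies

$$\dot\Omega\ge m\alpha\Omega-I_j(v_0),\qquad I_j(v_0)=\int_{\mathcal B_{2CR}}\big|\operatorname{div}_v\kappa^j(Le,\mathbf 1\otimes v_0+\dot e)\big|\,de\,d\dot e .$$

Since $\Omega(T)<\Omega(0)$, we must have $I_j(v_0)>m\alpha\operatorname{vol}\mathcal B_R$ for large $j$.

Now integrate over $v_0\in[-U,U]^2$. The divergence has $m$ terms, and $\kappa_i$ depends on no velocity other than $v_i$. For fixed $(e,\dot e)\in\mathcal B_{2CR}$ and $1/j<U-\ell R$, each term contributes at most $2U\cdot\mathrm{TV}(U)$. Fatou's lemma gives

$$4U^2m\alpha\operatorname{vol}\mathcal B_R\le2Um\,\mathrm{TV}(U)\,(2C)^{3m}\operatorname{vol}\mathcal B_R,$$

which is the claim. ∎

Any law that satisfies (4) with $N=\sqrt\tau$ meets the hypothesis for some $R$ of order $\sqrt\tau$, when $\tau$ is small. It therefore needs variation of order at least $U/\sqrt\tau$, and (3) attains this order.

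A bounded semialgebraic function has a uniformly bounded number of monotone pieces along coordinate lines [15, Ch. 3], so its $\mathrm{TV}(U)$ is finite. Hence no bounded law built from finitely many polynomials, roots, saturations and signs satisfies (4) with $N=0$.

Finally, the optimal input bound requires coupling the two axes. With one follower, $L=\lambda I_2$, because each block of $R_{\mathcal A}$ is a multiple of a rotation. In the next theorem, subscripts denote coordinates.

**Theorem 4:** Let $n_f=1$. If a law of the form $\nu=(\kappa_1(x_1,v_1),\kappa_2(x_2,v_2))$ solves Problem 1, then $M>3\delta$.

*Proof:* Let $K(q,v)=\mathcal K[\kappa_1](\lambda q,v)$, a compact interval. Suppose it meets $[-\delta,\delta]$ for some $q\ne0$ and some $v$. If the leaders' first velocity component is $v$, then $e_1\equiv q$ is a solution, a contradiction.

By upper semicontinuity and connectedness, $K$ therefore lies above $\delta$ on the whole half-plane $q>0$, or below $-\delta$ on all of it. In the first case an undisturbed solution with $e_1(0)>0$ and $\dot e_1(0)=0$ diverges. So $K\subset[-M,-\delta)$ for $q>0$. Likewise $K\subset(\delta,M]$ for $q<0$.

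If $M\le3\delta$, all these values are within $\delta$ of $-2\delta\operatorname{sgn}q$. The periodic solutions of $\ddot e_1=-2\delta\operatorname{sgn}e_1$ are then closed-loop solutions, again a contradiction. ∎

## IV. Example

We evaluate the conditions for the four vessels of [1, Sec. IV]. No simulation is reported. The matrix $L$ has eigenvalues $1\pm1/\sqrt2$, so it is positive definite. The disturbances are at most $110$ N in surge and $200$ Nm in yaw. They bound the body-frame components of $\zeta_i$ by $0.5$ and $0.374\ \mathrm{m/s^2}$, so we may take $\delta=0.625\ \mathrm{m/s^2}$.

Theorem 1 gives exact finite-time tracking with $M=0.63\ \mathrm{m/s^2}$ and no controller state. With the same bounds, [1, Theorem 2] asks for a switching gain above $0.707\ \mathrm{m/s^2}$ on each axis, in addition to its linear terms and four states. Here $\bar m=410$ kg·m and $\bar d=172$ kg·m/s, so Remark 2 applies at every constant leader speed. The condition in [1] limits each component of that velocity to about $0.78$ m/s.

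## V. Conclusion

Angle-based tracking of hand points needs neither relative velocities nor controller memory, and removing both does not raise the required input bound. The price is a steep dependence on the follower's own velocity and an error quadratic in the velocity noise. Both orders are sharp for a fixed formation.

The construction establishes what is possible, and is not yet a practical design. Its input oscillates rapidly, it needs a nonrotating frame, and its gains depend on $L$ and come from compactness arguments. Explicit gains, sampled implementations and directed links between followers remain open.
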